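# Sharp Spectral Degeneration of Self-Attention for Every Score Orientation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the singular values of a score matrix constrain the spectrum of softmax attention. Li and Yao proved spectral degeneration under two assumptions: the score matrix is diagonal, and its singular values avoid a window around $\log\ell$, where $\ell$ is the context length. We prove a sharp bound that needs neither. For every score matrix and every $m$, the $(m+1)$-st attention singular value is at most an explicit function of the *mean* of the $m$ largest score singular values, up to relative error $O(\log\ell/\ell)$. For broad classes of prescribed score spectra, we construct orientations that attain the resulting logistic profile. Under a separation condition on these means and a mild size condition, we also identify all limiting singular-value laws on $[0,1]$, for both bidirectional and causal attention.

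## 1 Introduction

A self-attention head [1] maps a score matrix $S=QK^\top/\sqrt{d_{qk}}\in\mathbb R^{\ell\times\ell}$ to the row-stochastic matrix $A=\operatorname{softmax}(S)$. The nonvanishing singular values of $A$ count the token-space directions that the head transmits. We ask how many such directions the singular values $s_1\ge\dots\ge s_\ell$ of $S$ can support.

Li and Yao [2] answer this question for a canonical model, in which $S=U\Sigma V^\top$ is replaced by $\Sigma$. They assume that $k$ spikes exceed $\log\ell$ by a diverging margin and that all other values fall below it by a diverging margin. Their main theorem shows that at most $k+1$ attention singular values survive. If $k/\ell\to c$, the singular-value distribution tends to $c\delta_1+(1-c)\delta_0$. They observe that the orientation $(U,V)$ matters, and leave the passage to general score matrices open [2, Appendix A].

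**From spikes to running means.** For general scores, the relevant quantity is $\bar s_m=(s_1+\dots+s_m)/m$. We prove that, for every orientation and every $m$,
$$
\sigma_{m+1}(A)\le\Bigl(1+O\Bigl(\frac{\log\ell}{\ell}\Bigr)\Bigr)\frac{e^{\bar s_m}-1}{e^{\bar s_m}+\ell-1},
$$
as long as $\bar s_m$ is below a threshold $\log\ell+\log\log\ell+o(1)$. Beyond that threshold the bound grows linearly in $\bar s_m$. A large spike can therefore be shared among several attention modes, but each surviving mode after the first costs about $\log\ell$.

**Main contributions.**

- We bound every singular value and eigenvalue of $A$, non-asymptotically and with no assumption on $S$ (Theorem 1). The main theorem of [2] follows, and remains true when the bulk is arbitrarily oriented (Corollary 1).
- We show that the bound is sharp. For prescribed score spectra in two broad regimes, we determine the largest value of $\min\{1,\sigma_{m+1}(A)\}$ over all orientations (Theorem 2).
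- We characterize the limiting singular-value laws on $[0,1]$ that a given sequence of score spectra can produce, with or without a causal mask (Theorems 3 and 4).

## 2 Related work

**Collapse in depth and width.** Dong et al. [3] study the loss of rank caused by composing attention layers. For a single random layer, Nait Saada et al. [4] establish a spectral gap, Hayase et al. [5] find the bulk singular-value law, and Jerschow [6] excludes outliers beyond the Perron mode. These single-layer results concern random initialization. The closest work to ours is [2], from which we take the scale $\log\ell$ and the exact formulas for diagonal scores. The role of logarithmic logits in keeping attention concentrated also appears in [7, 8].

**Low-rank scores.** Sui et al. [9] bound the row-wise $\ell_1$ approximation rank of attention through the rank and a factorization norm of the scores. Lee [10] controls the row-wise effect of truncating the score spectrum when the singular vectors are delocalized. Theorem 1 needs neither low rank nor delocalization.

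**Entrywise matrix functions.** We use the Schur product theorem and the Hadamard-product inequality of Ando, Horn and Johnson [11]. Weak majorizations for entrywise functions are studied by Hiai [12]. Applied to each Taylor term, the classical inequalities bound $\sigma_m\bigl((e^{S_{ij}}-1)_{ij}\bigr)$ by $m^{-1}\sum_{i\le m}(e^{s_i}-1)$, which a single large spike dominates. Our inequality (4) moves the average inside the exponential. We have not found it in the literature.

## 3 Main result

### 3.1 Setup

Let $\ell\ge3$, let $S\in\mathbb R^{\ell\times\ell}$ have singular values $s_1\ge\dots\ge s_\ell$, and put $A_{ij}=e^{S_{ij}}/\sum_re^{S_{ir}}$. Write
$$
\Sigma=\operatorname{diag}(s_i),\qquad \mathcal O(\Sigma)=\{U\Sigma V^\top:U,V\in\mathrm O(\ell)\},\qquad J=\ell^{-1}\mathbf 1\mathbf 1^\top,\qquad P=I-J.
$$
For a matrix $B$, define the arithmetic and geometric means
$$
\mathcal K_m(B)=\frac1m\sum_{i\le m}\sigma_i(B),\qquad \Gamma_m(B)=\Bigl(\prod_{i\le m}\sigma_i(B)\Bigr)^{1/m}.
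$$
Thus $\bar s_m=\mathcal K_m(S)$. Eigenvalues are ordered by decreasing modulus, and $\mu_A^{\rm sv}=\ell^{-1}\sum_i\delta_{\sigma_i(A)}$.

The canonical model is governed by the function
$$
d(x)=\frac{e^x-1}{e^x+\ell-1}.
$$
Indeed, for a nonnegative diagonal matrix $T$, direct normalization gives [2]
$$
\operatorname{softmax}(T)=\operatorname{diag}(d(T_{ii}))+z\mathbf 1^\top,\qquad z_i=(e^{T_{ii}}+\ell-1)^{-1}\le\ell^{-1}.\tag{1}
$$
Let $s_*$ maximize $d(x)/x$ over $x>0$, and let $\kappa=d(s_*)/s_*$. By Lemma 2, the maximizer is unique, and
$$
s_*=\log\ell+\log\log\ell+o(1),\qquad \kappa=\frac{1+o(1)}{\log\ell}.
$$
Our profile is $d$ continued along its tangent through the origin:
$$
\Phi(x)=\begin{cases}d(x),&0\le x\le s_*,\\ \kappa x,&x\ge s_*.\end{cases}
$$
The following assumption is used only for limiting laws.

**Assumption 1 (Separation of running means).** There is $c_*\in[0,1]$ such that, for each fixed $a\in(0,1)$,
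$$
\bar s_{\lceil a\ell\rceil}-\log\ell\longrightarrow\begin{cases}+\infty,&a<c_*,\\-\infty,&a>c_*.\end{cases}
$$

### 3.2 Attention degeneration

**Theorem 1 (Singular Degeneration for Arbitrary Scores).** *There is an absolute constant $C$ such that the following hold for every $\ell\ge3$, every $S\in\mathbb R^{\ell\times\ell}$ and every $1\le m<\ell$.*

1. **Singular-value profile.**
$$
\max\{\sigma_{m+1}(A),|\lambda_{m+1}(A)|\}\le\Gamma_m(A-J)\le\Bigl(1+\frac{C\log\ell}{\ell}\Bigr)\Phi(\bar s_m).
$$
*The prefactor may also be replaced by the explicit quantity $1+(s_*+2)^2/\ell$.*

2. **Tail bound.**
$$
\Gamma_m(A-J)\le\frac{e^{\bar s_m}-1}{\ell}.
$$

3. **Norm contraction.** *Every unitarily invariant norm satisfies*
$$
\|A-J\|_{\rm ui}\le(\kappa+\ell^{-1})\|S\|_{\rm ui}.
$$

The separation assumption of [2] reads $e^{s_i}\ge\ell f$ for $i\le k$ and $e^{s_i}\le\ell/g$ for $i>k$, with $f,g\to\infty$. Let $A^\star$ have rows $e_1^\top,\dots,e_k^\top$, followed by $\ell-k$ uniform rows. All three parts of [2, Theorem 1] are consequences of $\|A-A^\star\|_{\rm op}=O(f^{-1}+g^{-1})$ and the explicit singular values of $A^\star$. They are therefore contained in the first part of the next corollary.

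**Corollary 1 (Spikes and Bulk).** *Let $f\ge1$ and $1\le g\le\ell$.*

1. **Arbitrary bulk.** *Suppose that the first $k$ rows of $S$ are $t_ie_i^\top$ with $e^{t_i}\ge\ell f$. Suppose that the other rows form any matrix of operator norm at most $\log(\ell/g)$. Then $\|A-A^\star\|_{\rm op}\le f^{-1}+g^{-1}$.*

2. **Arbitrary spikes.** *For any $S$, let $\Xi=\sum_i(s_i-\log(\ell/g))_+$. Then $\sigma_{m+1}(A)\le g^{-1}e^{\Xi/m}$ for all $1\le m<\ell$.*

The $O(1/g)$ tail of the canonical model thus persists in every orientation once $m\ge\Xi$. The next result shows that the running mean is the correct quantity even when the whole score spectrum is known.

**Theorem 2 (Sharpness).**

1. **Prescribed spectrum.** *Let $\ell\to\infty$ with $1\le m<\ell$, and suppose that either*

   (a) *$m$ is fixed and $(s_1,\dots,s_m)=\bar s_m(\theta_1,\dots,\theta_m)$ for a fixed vector $\theta$, with $\theta_2>0$ if $m\ge2$; or*

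   (b) *$m\to\infty$ and $\bigl(\sum_{i\le m}s_i^2\bigr)^{1/2}=o(m/\log m)$.*

   *Then*
$$
\max_{S\in\mathcal O(\Sigma)}\min\{1,\sigma_{m+1}(A)\}=d(\bar s_m)+o(1).\tag{2}
$$

2. **The profile.** *For $x\ge0$ and positive integers $r,m$ with $r(m+1)\le\ell$, some $S$ has $\bar s_m=\sqrt r\,x$ and $\sigma_{m+1}(A)\ge\sqrt r\,d(x)$. Hence $\Phi$ is reached throughout $[0,s_*]$ and at each such point $\sqrt r\,s_*$. In particular, the constant in Theorem 1(3) cannot be lowered below $\kappa$.*

3. **The error term.** *There are rank-one matrices $S$ with*
$$
\Gamma_1(A-J)=\Bigl(1+\bigl(\tfrac14+o(1)\bigr)\frac{\log\ell}{\ell}\Bigr)\Phi(s_1).
$$

Case (a) includes a fixed spectral shape at arbitrary temperature and fixed head dimension. Case (b) includes a proportional number of spikes of any polylogarithmic size.

We next turn to limiting laws. The measures $\mu_A^{\rm sv}$ are tight, since $\|A\|_{\rm F}^2\le\ell$.

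**Theorem 3 (Limiting Laws of Attention).** *Let Assumption 1 hold.*

1. **Spectral degeneration.** *For any sequence $S\in\mathcal O(\Sigma)$, every weak limit point of the singular-value distribution or the eigenvalue distribution of $A$ has mass at least $1-c_*$ at zero.*

2. **Attainable laws.** *Suppose also that $\|\Sigma\|_{\rm F}=o(\ell/\log\ell)$. A probability measure $\mu$ on $[0,1]$ is the weak limit of $\mu_A^{\rm sv}$ for some sequence $S\in\mathcal O(\Sigma)$ if and only if $\mu(\{0\})\ge1-c_*$.*

### 3.3 Causal attention

Let $A_{\rm c}=\operatorname{softmax}(S+M)$, where $M_{ij}=-\infty$ for $j>i$ and $M_{ij}=0$ otherwise. The analogue of (1), also from [2], is
$$
\operatorname{softmax}(T+M)=\Theta+(I-\Theta)\mathsf H,\qquad \Theta=\operatorname{diag}\Bigl(\frac{e^{T_{ii}}-1}{e^{T_{ii}}+i-1}\Bigr),\tag{3}
$$
where $\mathsf H_{ij}=i^{-1}\mathbf 1_{\{j\le i\}}$. We have $\|\mathsf H\|_{\rm F}^2\le1+\log\ell$, and Hardy's inequality gives $\|\mathsf H\|_{\rm op}\le2$. The mask leaves the set of attainable laws on $[0,1]$ unchanged.

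**Theorem 4 (Limiting Laws of Causal Attention).** *Let Assumption 1 hold and let $\|\Sigma\|_{\rm F}=o(\ell/\log\ell)$.*

1. **Spectral degeneration.** *For any sequence $S\in\mathcal O(\Sigma)$, every weak limit point of $\mu^{\rm sv}_{A_{\rm c}}$ has mass at least $1-c_*$ at zero.*

2. **Attainable laws.** *Every probability measure on $[0,1]$ with this property is the weak limit of $\mu^{\rm sv}_{A_{\rm c}}$ for some sequence $S\in\mathcal O(\Sigma)$.*

### 3.4 Canonical versus arbitrary orientation

**Finitely many spikes.** Take a zero bulk and $k\ge2$ spikes $s_i=\alpha_i\log\ell$, with $k$ and $\alpha_i>1$ fixed. Put $\alpha=\sum_i\alpha_i$. In the canonical model, $k+1$ singular values survive. By Theorems 1 and 2, the maximum number over all orientations is exactly $\lfloor\alpha\rfloor+1$, and every orientation satisfies
$$
\sigma_{\lfloor\alpha\rfloor+2}(A)\le\ell^{-1+\alpha/(\lfloor\alpha\rfloor+1)}.
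$$
So the canonical count is an upper bound for all orientations if and only if $\alpha<k+1$.

**Proportionally many spikes.** Let a fraction $c>0$ of the score singular values equal $\alpha\log\ell$, and let the rest equal $\alpha'\log\ell$, where $0\le\alpha'<1<\alpha$. The canonical limit has mass $c$ away from zero. The largest such mass over all orientations is
$$
c_*=\min\Bigl\{1,\;c\,\frac{\alpha-\alpha'}{1-\alpha'}\Bigr\}.
$$
For $c=\frac12$, $\alpha=2$ and $\alpha'=0$, every probability measure on $[0,1]$ occurs as a limit.

## 4 Conclusion

Spectral degeneration of softmax attention requires neither diagonal scores nor a gap in their spectrum. It holds in every orientation beyond the index at which the running mean of the score singular values falls well below $\log\ell$. In the regimes of Theorems 2–4, this criterion is exact. It remains open to find a sharp finite-length profile under the causal mask, and to classify limiting laws with mass above one.

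## A Scope of the results

Theorem 1 is one-sided by necessity. Under the hypotheses of Theorem 3(2), some orientation always gives the limit $\delta_0$, so spikes need not survive. The bound forces degeneration only at indices where $\bar s_m$ is well below $\log\ell$. We make no empirical claim about where these indices lie in trained models.

Equality (2) is proved in regimes (a) and (b) only. When the rank is fixed and $m$ grows, rank-dependent bounds such as [9] address additional constraints. Above $s_*$, we prove that $\Phi$ is reached only at the points listed in Theorem 2(2).

## B Proofs of main results

### B.1 Proof of Theorem 1

**Step 1: the entrywise exponential.** For a real square matrix $B$, write $\exp_0[B]=(e^{B_{ij}}-1)_{ij}=\sum_{n\ge1}B^{\circ n}/n!$, where $\circ$ is the entrywise product. We claim that, for $B\in\mathbb R^{\ell\times\ell}$,
$$
\Gamma_m(\exp_0[B])\le e^{\mathcal K_m(B)}-1.\tag{4}
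$$
Write $B=U\operatorname{diag}(\sigma_i)V^\top$ and put $\tau=\sigma_m$. Raise the smaller singular values to $\tau$ by setting
$$
X=U\operatorname{diag}(\max\{\sigma_i,\tau\})U^\top,\qquad Y=V\operatorname{diag}(\max\{\sigma_i,\tau\})V^\top.
$$
The block matrix $\begin{pmatrix}X&B\\B^\top&Y\end{pmatrix}$ is positive semidefinite. By the Schur product theorem, so is its image under $\exp_0$. Lemma 1(i) gives
$$
\Gamma_m(\exp_0[B])^2\le\Gamma_m(\exp_0[X])\,\Gamma_m(\exp_0[Y]).\tag{5}
$$

Let $x_1\ge\dots\ge x_\ell\ge0$ be the eigenvalues of $\exp_0[X]$. We have $X\succeq\tau I$, and $X^{\circ n}$ is a principal submatrix of $X^{\otimes n}$. Thus $X^{\circ n}\succeq\tau^nI$, and $1+x_i\ge e^\tau$ for every $i$. Hadamard's determinant inequality now yields
$$
e^{(\ell-m)\tau}\prod_{i\le m}(1+x_i)\le\det(I+\exp_0[X])\le\prod_ie^{X_{ii}}=e^{m\mathcal K_m(B)+(\ell-m)\tau}.
$$
Adding the AM–GM inequalities for the numbers $1/(1+x_i)$ and for the numbers $x_i/(1+x_i)$ gives
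$$
1+\prod_{i\le m}x_i^{1/m}\le\prod_{i\le m}(1+x_i)^{1/m}.
$$
Hence $\Gamma_m(\exp_0[X])\le e^{\mathcal K_m(B)}-1$. The same holds for $Y$, and (5) proves (4).

**Step 2: centering.** From now on, let $B=SP$. Its rows sum to zero, $\operatorname{softmax}(B)=A$, and $\sigma_i(B)\le s_i$. Define
$$
G=\exp_0[B],\qquad h(x)=e^x-1-x\ge0,\qquad E_i=\sum_jh(B_{ij}),\qquad D_b=\operatorname{diag}(b+E_i)\quad(b>0).
$$
Since $\sum_je^{B_{ij}}=\ell+E_i$, we have $A=D_\ell^{-1}(G+\mathbf 1\mathbf 1^\top)$. Since $AJ=J$,
$$
A-J=AP=D_\ell^{-1}GP.\tag{6}
$$
Part 2 follows from (4), (6) and $D_\ell\succeq\ell I$.

**Step 3: a linear bound after row scaling.** Put $N_{ij}=h(B_{ij})/B_{ij}$, with value zero when $B_{ij}=0$. Then $G=(\mathbf 1\mathbf 1^\top+N)\circ B$.

Let $\xi_i\ge0$ solve $h(\xi_i)=E_i$. Since $h$ is nonnegative and strictly increasing on $[0,\infty)$, we have $B_{ij}\le\xi_i$ for all $j$. The function $\chi(x)=h(x)/x^2=\int_0^1(1-u)e^{ux}\,du$ is increasing on $\mathbb R$. The $i$-th row of $N$ therefore satisfies
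$$
\|N_i\|_2^2=\sum_jh(B_{ij})\chi(B_{ij})\le h(\xi_i)\chi(\xi_i)=\bigl(h(\xi_i)/\xi_i\bigr)^2.
$$
Let $\omega(x)=x/(e^x-1)$ and $F_b(x)=x+b\,\omega(x)$. Using $h(\xi_i)\le e^{\xi_i}-1$, we obtain
$$
\frac{\|N_i\|_2}{b+E_i}\le\frac{e^{\xi_i}-1}{\xi_i(b+e^{\xi_i}-1)}=\frac1{F_b(\xi_i)}.\tag{7}
$$
If $\xi_i=0$, then $N_i=0$ and the bound by $1/F_b(0)$ is trivial.

Now $D_b^{-1}G=D_b^{-1}B+(D_b^{-1}N)\circ B$. Apply Lemma 1(ii) to the second term, pairing the rows of $D_b^{-1}N$ with the coordinate vectors. This gives
$$
\|D_b^{-1}G\|_{\rm ui}\le\Bigl(\frac1b+\frac1{\min_{x\ge0}F_b(x)}\Bigr)\|S\|_{\rm ui}.\tag{8}
$$
Since $F_\ell(x)=x/d(x)$ has minimum $1/\kappa$, taking $b=\ell$ and using (6) proves part 3.

**Step 4: the constant in the linear bound.** Fix $s>0$ and set
$$
b=-1/\omega'(s),\qquad q=b\,\omega(s),\qquad t=s+q.
$$
By Lemma 2, $1\le q\le2$, the function $F_b$ decreases on $[0,s]$, and $\min F_b=F_b(s)=t$. Thus (8) says that
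$$
\|D_b^{-1}G\|_{\rm ui}\le\frac{1+\beta/b}{t}\,\|S\|_{\rm ui}\tag{9}
$$
with $\beta=t$. We show that (9) also holds with an absolute constant $\beta$.

Put $w_i=(b+E_i)^{-1}$, and define vectors in $\mathbb R^{1+\ell}$ by
$$
\mathbf x_i=\sqrt{1+1/b}\;w_i\,(\sqrt b,N_i),\qquad \mathbf y_j=\frac{(b^{-1/2},e_j)}{\sqrt{1+1/b}}.
$$
Then $\|\mathbf y_j\|_2=1$ and $\langle\mathbf x_i,\mathbf y_j\rangle=w_i(1+N_{ij})$. By (7),
$$
\|\mathbf x_i\|_2^2\le(1+1/b)\bigl(bw_i^2+F_b(\xi_i)^{-2}\bigr).
$$
We have $b=q(e^s-1)/s$, and $\omega(s-1)/\omega(s)\to e$ as $s\to\infty$. Hence there is an absolute $s_0>1$ such that, for $s\ge s_0$,
$$
h(s-1)\ge\frac{tb}{10},\qquad F_b(s-1)\ge s-1+\frac{5q}2\ge t+\frac12,\qquad \frac1b+\frac1{(t+1/2)^2}\le\frac1{t^2}.
$$
For such $s$ there are two cases.

- If $\xi_i\ge s-1$, the first inequality gives $bw_i^2\le100/(bt^2)$, while $F_b(\xi_i)\ge t$.
- If $\xi_i<s-1$, then $bw_i^2\le1/b$, and the other two inequalities give $bw_i^2+F_b(\xi_i)^{-2}\le t^{-2}$.

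In both cases $\|\mathbf x_i\|_2\le(1+100/b)/t$, so Lemma 1(ii) gives (9) with $\beta=100$. For $s<s_0$ we have $t\le s_0+2$. Thus $\beta=\max\{100,s_0+2\}$ works for every $s>0$.

**Step 5: adding two row normalizations.** Let $\Lambda_1,\Lambda_2$ be positive diagonal matrices, and let $a_1,a_2>0$. We claim that
$$
\Gamma_m(\Lambda_r^{-1}G)\le\frac1{a_r}\ \ (r=1,2)\quad\Longrightarrow\quad\Gamma_m\bigl((\Lambda_1+\Lambda_2)^{-1}G\bigr)\le\frac1{a_1+a_2}.\tag{10}
$$
For $W\in\mathbb R^{\ell\times m}$ with orthonormal columns and a positive diagonal $\Lambda$, the Cauchy–Binet formula gives
$$
\Delta_W(\Lambda):=\det(W^\top G^\top\Lambda^{-2}GW)=\sum_{|\mathcal I|=m}\det\bigl((GW)_{\mathcal I}\bigr)^2\prod_{i\in\mathcal I}\Lambda_{ii}^{-2}.
$$
Here $(GW)_{\mathcal I}$ consists of the rows indexed by $\mathcal I$. Moreover, $\max_W\Delta_W(\Lambda)=\Gamma_m(\Lambda^{-1}G)^{2m}$.

With $p=a_1/(a_1+a_2)$, the weighted AM–GM inequality gives
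$$
\Lambda_1+\Lambda_2\succeq(a_1+a_2)(\Lambda_1/a_1)^p(\Lambda_2/a_2)^{1-p}.
$$
Applying Hölder's inequality to the sum over $\mathcal I$ yields
$$
(a_1+a_2)^{2m}\Delta_W(\Lambda_1+\Lambda_2)\le\Delta_W(\Lambda_1/a_1)^p\,\Delta_W(\Lambda_2/a_2)^{1-p}\le1.
$$
This proves (10).

**Step 6: the profile.** If $S=0$, then $A=J$ and part 1 is trivial. Otherwise, apply Step 4 with $s=\min\{\bar s_m,s_*\}$, and note that $1\le t\le s_*+2$.

If $\bar s_m\ge s_*$, then $b=\ell$ and $t=1/\kappa$. By (6), (9) and $\Gamma_m\le\mathcal K_m$,
$$
\Gamma_m(A-J)\le(1+\beta/\ell)\,\kappa\bar s_m.
$$

If $\bar s_m<s_*$, then $b<\ell$ and $D_\ell=(\ell-b)I+D_b$. By (4) and (9), the hypotheses of (10) hold for this splitting with
$$
a_1=\frac{(\ell-b)\,\omega(s)}s,\qquad a_2=\frac{tb}{s(b+\beta)}.
$$
Hence $\Gamma_m(A-J)\le s/\rho$, where $\rho=(\ell-b)\omega(s)+tb/(b+\beta)$. We have
$$
\frac s{d(s)}=(\ell-b)\omega(s)+t=\rho+\frac{t\beta}{b+\beta},\qquad (b+\beta)\rho\ge(\ell-b)q+tb\ge\ell.
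$$
It follows that $s/\rho\le(1+t\beta/\ell)\,d(s)$.

In both cases, $\Gamma_m(A-J)\le(1+t\beta/\ell)\Phi(\bar s_m)$. The choice $\beta=t$ gives the explicit prefactor. The absolute choice of $\beta$, together with $s_*\le2\log\ell$, gives $1+C\log\ell/\ell$.

Finally, $J$ has rank one, so $\sigma_{m+1}(A)\le\sigma_m(A-J)\le\Gamma_m(A-J)$. In an orthonormal basis starting with $\ell^{-1/2}\mathbf 1$, the matrix $A$ is block upper triangular. Subtracting $J$ changes only its first diagonal entry, from $1$ to $0$. Thus $A-J$ has eigenvalues $\lambda_2(A),\dots,\lambda_\ell(A),0$, and Lemma 1(iii) gives $|\lambda_{m+1}(A)|\le\Gamma_m(A-J)$. ∎

### B.2 Proof of Corollary 1

**Arbitrary bulk.** For $i\le k$, row $i$ of $A-A^\star$ is $-(1-d(t_i))e_i^\top P$, and $1-d(t_i)\le1/f$. These rows form a matrix of operator norm at most $1/f$.

Let $S'$ be $S$ with its first $k$ rows set to zero. The remaining rows of $A-A^\star$ are rows of $\operatorname{softmax}(S')-J$. That matrix has operator norm at most $1/g$, by Theorem 1(2) with $m=1$.

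**Arbitrary spikes.** Insert $\bar s_m\le\log(\ell/g)+\Xi/m$ into Theorem 1(2). ∎

### B.3 Proof of Theorem 2

**Upper bound in (2).** If $\bar s_m\le s_*$, use Theorem 1. Otherwise $d(\bar s_m)\ge d(s_*)=1-o(1)$.

**Lower bound in case (a).** We may assume $\bar s_m>0$, so that $\theta$ has mean one. By Lemma 1(iv), there are unit vectors $v_1,\dots,v_m\in\mathbb R^m$ whose Gram matrix $\Omega$ has eigenvalues $\theta$. These are also the eigenvalues of $\sum_iv_iv_i^\top$. Choose such a family with the fewest parallel pairs. We show that it has none.

Suppose that $v_1=\pm v_2$. Since $\theta_2>0$, some vector, say $v_3$, is not parallel to $v_1$. Identify the span of $v_1,v_3$ with $\mathbb C$, and put $\zeta_j=v_j^2$ for $j\le3$. The matrix $\sum_{j\le3}v_jv_j^\top$ depends only on $\zeta_1+\zeta_2+\zeta_3$, and $\zeta_1=\zeta_2\ne\zeta_3$.

- If $\zeta_3=-\zeta_1$, rotate $\zeta_2$ and $\zeta_3$ through the same small angle.
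- Otherwise, $|2\zeta_1+\zeta_3-e^{\mathrm i\phi}\zeta_3|^2$ has derivative $4\operatorname{Im}(\bar\zeta_1\zeta_3)\ne0$ at $\phi=0$. For a small $\phi$ of suitable sign, the number $2\zeta_1+\zeta_3-e^{\mathrm i\phi}\zeta_3$ has modulus less than $2$. It is then a sum of two distinct unit numbers near $\zeta_1$. Replace $\zeta_1,\zeta_2$ by these, and $\zeta_3$ by $e^{\mathrm i\phi}\zeta_3$.

Either move preserves the sum and separates $v_1$ from $\pm v_2$. If it is small enough, it creates no new parallel pair. This contradicts minimality.

Thus $\Omega_{ij}\le1-\gamma$ for all $i\ne j$, with a fixed $\gamma\in(0,1)$. Set
$$
S=\bar s_m\Omega\oplus\operatorname{diag}(s_{m+1},\dots,s_\ell)\in\mathcal O(\Sigma),
$$
and let $T$ be the diagonal part of $S$. The weights $e^{S_{ij}}$ and $e^{T_{ij}}$ differ in at most $m^2$ entries, each by at most $e^{(1-\gamma)\bar s_m}$. The affected rows of $T$ have normalizing sum
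$$
e^{\bar s_m}+\ell-1\ge e^{(1-\gamma)\bar s_m}(\ell-1)^\gamma.
$$
Hence $\|A-\operatorname{softmax}(T)\|_{\rm op}=O(\ell^{-\gamma})$.

By (1), $\operatorname{softmax}(T)$ fixes $u=\ell^{-1/2}\mathbf 1$ and sends $e_j$ to $d(\bar s_m)e_j+z$ for $j\le m$, where $\|z\|_2\le\ell^{-1/2}$. The vectors $u,e_1,\dots,e_m$ are orthonormal up to $O(\ell^{-1/2})$. The max–min principle on their span gives $\sigma_{m+1}(A)\ge d(\bar s_m)-o(1)$.

**Lower bound in case (b).** Since $s_{m+1}\le s_m$, the hypothesis also holds for the sum up to $m+1$. Apply Lemma 4 to $\operatorname{diag}(s_1,\dots,s_{m+1})$ with $O=I$. This gives $S\in\mathcal O(\Sigma)$ with $\|S-T\|_{\max}\to0$, where
$$
T=\bar s_{m+1}I_{m+1}\oplus\operatorname{diag}(s_{m+2},\dots,s_\ell).
$$
The leading $(m+1)\times(m+1)$ block of $\operatorname{softmax}(T)$ is $d(\bar s_{m+1})I+z_1\mathbf 1\mathbf 1^\top\succeq d(\bar s_{m+1})I$. Lemma 3 therefore gives $\sigma_{m+1}(A)\ge d(\bar s_{m+1})-o(1)$. To finish, note that $0\le d'\le1$ and $0\le\bar s_m-\bar s_{m+1}\le s_1/(m+1)\to0$.

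**The profile.** Let $S$ contain $r$ copies of the row $xe_j^\top$ for each $j\le m+1$, with all other rows zero. Its first $m+1$ singular values equal $\sqrt r\,x$. On these rows and the first $m+1$ columns, $A$ consists of $r$ stacked copies of $d(x)I+(e^x+\ell-1)^{-1}\mathbf 1\mathbf 1^\top$. Hence $\sigma_{m+1}(A)\ge\sqrt r\,d(x)$. Taking $r=m=1$ and $x=s_*$ gives $\|A-J\|_{\rm op}\ge\kappa\|S\|_{\rm op}$.

**The error term.** Let $\varrho=\sqrt{1-1/\ell}$ and $s=\frac12\log\ell$, and take $S=(s/\varrho)e_1e_1^\top P$. Then $s_1=s$ and $A-J=d(s/\varrho)e_1e_1^\top P$, so $\Gamma_1(A-J)=\varrho\,d(s/\varrho)$. On $[s,s/\varrho]$,
$$
(\log d)'(x)=\frac{\ell e^x}{(e^x-1)(e^x+\ell-1)}=1+o(1).
$$
Since $s/\varrho-s\sim\log\ell/(4\ell)$ and $\log\varrho=O(1/\ell)$, the claim follows. ∎

### B.4 Proof of Theorem 3

**Spectral degeneration.** There is nothing to prove if $c_*=1$. Otherwise, fix $a\in(c_*,1)$ and let $m=\lceil a\ell\rceil$. By Theorem 1, both $\sigma_{m+1}(A)$ and $|\lambda_{m+1}(A)|$ are at most $e^{\bar s_m}/\ell\to0$. Every limit point therefore has mass at least $1-a$ at zero. Let $a\downarrow c_*$.

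**Attainable laws.** Necessity is part 1. For sufficiency, it is enough to show that the minimum over $S\in\mathcal O(\Sigma)$ of the bounded-Lipschitz distance from $\mu_A^{\rm sv}$ to $\mu$ tends to zero.

If $c_*=0$, then $\mu=\delta_0$, and Lemmas 3 and 5 with $T=0$ suffice. If $c_*>0$, then $\mu$ can be approximated arbitrarily well by measures
$$
\nu=\frac aR\sum_{r=1}^R\delta_{y_r}+(1-a)\delta_0,\qquad 0<a<c_*,\quad y_r\in(0,1),\tag{11}
$$
with $R$ as large as we wish.

Fix such a $\nu$ and put $t_r=d^{-1}(y_r)=\log\ell+O(1)$. By Assumption 1, $t_r\le\bar s_{\lceil a\ell\rceil}$ for large $\ell$. Take $S$ and $T$ from Lemma 5. By (1), $\operatorname{softmax}(T)$ is a rank-one perturbation of a diagonal matrix whose singular-value distribution tends to $\nu$. A rank-one perturbation changes the distribution function by at most $1/\ell$. Lemma 3 now gives $\mu_A^{\rm sv}\to\nu$, which proves the claim. ∎

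### B.5 Proof of Theorem 4

**Spectral degeneration.** Assume $c_*<1$. Fix $a\in(c_*,1)$ and $\varepsilon,\eta\in(0,1)$, and let $m=\lceil a\ell\rceil$. Call a position $(i,j)$ *heavy* if $i>\varepsilon\ell$ and $(A_{\rm c})_{ij}\ge\eta$.

Let $u_i=i^{-1}\sum_{j\le i}S_{ij}$. Jensen's inequality gives $\sum_{j\le i}e^{S_{ij}}\ge ie^{u_i}$. Hence every heavy position satisfies $S_{ij}\ge\log(\eta\varepsilon\ell)+u_i$. By Cauchy–Schwarz,
$$
\sum_{i>\varepsilon\ell}|u_i|\le\varepsilon^{-1/2}\|S\|_{\rm F}=o(\ell).
$$

Suppose that $m$ heavy positions lie in distinct rows and columns. By von Neumann's trace inequality, the corresponding entries of $S$ sum to at most $m\bar s_m$. This forces $\bar s_m\ge\log\ell-O(1)$, which contradicts Assumption 1 for large $\ell$. Therefore every $m\times m$ minor of the heavy part of $A_{\rm c}$ vanishes, and that part has rank less than $m$.

The rows $i\le\varepsilon\ell$ contribute rank at most $\varepsilon\ell$. The remaining entries are below $\eta$ and have row sums at most one, so their squared Frobenius norm is at most $\eta\ell$. Hence, for every $\delta>0$,
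$$
\#\{i:\sigma_i(A_{\rm c})>\delta\}\le m+\varepsilon\ell+\eta\ell/\delta^2.
$$
Divide by $\ell$ and pass to a limit point. Then let $\varepsilon,\eta\to0$ and $a\downarrow c_*$, and finally $\delta\to0$.

**Attainable laws.** By (3), Mirsky's inequality and $\|\mathsf H\|_{\rm F}^2=o(\ell)$, the singular-value distributions of $\operatorname{softmax}(T+M)$ and $\Theta$ are asymptotically equal. If $c_*=0$, take $T=0$ as in B.4.

Otherwise, fix $\nu$ as in (11) and apply Lemma 5 with
$$
t_r=\log\Bigl(\frac{ra\ell}R\cdot\frac{y_r}{1-y_r}\Bigr)=\log\ell+O(1).
$$
For $i$ in the $r$-th block, the ratio $x_i=iR/(ra\ell)$ lies in $[1-1/r-o(1),\,1]$, and
$$
\Theta_{ii}=\frac{y_r}{y_r+(1-y_r)x_i}+o(1).
$$
Thus $|\Theta_{ii}-y_r|\le2/r+o(1)$. Outside the $R$ blocks, $\Theta_{ii}=0$. By Lemma 3, the bounded-Lipschitz distance from $\mu^{\rm sv}_{A_{\rm c}}$ to $\nu$ is at most $2(1+\log R)/R+o(1)$. Since $R$ can be arbitrarily large, we conclude as in B.4. ∎

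## C Auxiliary lemmas

**Lemma 1 (Classical matrix inequalities).**

(i) *If $\begin{pmatrix}X&G\\G^\top&Y\end{pmatrix}\succeq0$, then $\Gamma_m(G)^2\le\Gamma_m(X)\Gamma_m(Y)$.*

(ii) *If $N_{ij}=\langle\mathbf x_i,\mathbf y_j\rangle$ with $\|\mathbf x_i\|_2\le\rho$ and $\|\mathbf y_j\|_2\le1$, then $\|N\circ B\|_{\rm ui}\le\rho\|B\|_{\rm ui}$ for every $B$ and every unitarily invariant norm.*

(iii) *For a square matrix $B$, $\prod_{i\le m}|\lambda_i(B)|\le\prod_{i\le m}\sigma_i(B)$.*

(iv) *Any real numbers with mean one are the eigenvalues of a real symmetric matrix with unit diagonal.*

Item (i) combines the factorization $G=X^{1/2}KY^{1/2}$, where $\|K\|_{\rm op}\le1$, with Horn's inequality $\Gamma_m(B_1B_2)\le\Gamma_m(B_1)\Gamma_m(B_2)$. Item (iii) is Weyl's inequality. Both are in [13, Chapter 3]. Item (ii) follows from [11] and Ky Fan's dominance theorem. Item (iv) is a case of the Schur–Horn theorem [14].

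**Lemma 2 (Scalar facts).** *The function $\omega(x)=x/(e^x-1)$, with $\omega(0)=1$, is decreasing and strictly convex on $[0,\infty)$. Put $b(s)=-1/\omega'(s)$ and $q(s)=b(s)\omega(s)$.*

(i) *The function $b$ increases from $2$ to $\infty$. Also $1\le q(s)\le2$, and $q(s)\to1$ as $s\to\infty$.*

(ii) *The convex function $x+b(s)\omega(x)$ has its unique minimum at $x=s$.*

(iii) *We have $b(s_*)=\ell$, $\;1/\kappa=s_*+q(s_*)$, $\;s_*\le2\log\ell$, and $s_*=\log\ell+\log\log\ell+o(1)$.*

*Proof.* With $y=x/2$, we have $\omega(x)=y\coth y-y$. Strict convexity follows from $(y\coth y)''=2(y\coth y-1)/\sinh^2y>0$.

Next, $1/\omega(s)=\int_0^1e^{us}\,du$. Thus $\omega$ decreases, and $1/q(s)$ is the mean of the density on $[0,1]$ proportional to $e^{us}$. This mean equals $\frac12$ at $s=0$, lies in $[\frac12,1]$, and tends to $1$. Items (i) and (ii) follow.

For (iii), apply (ii) to $x/d(x)=x+\ell\,\omega(x)$. This gives $b(s_*)=\ell$, the formula for $\kappa$, and
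$$
(e^{s_*}-1)/s_*=\ell/q(s_*).
$$
The asymptotics follow from this identity. The bound $s_*\le2\log\ell$ follows from $1/\omega(s)\ge e^{s/2}$, which is Jensen's inequality. ∎

**Lemma 3 (Entrywise stability).** *Let $T$ be nonnegative and diagonal, and suppose that $\|S-T\|_{\max}:=\max_{i,j}|S_{ij}-T_{ij}|\le\varepsilon$. Then*
$$
\|\operatorname{softmax}(S)-\operatorname{softmax}(T)\|_{\rm op}\le3(e^{2\varepsilon}-1).
$$
*The same holds with the causal mask.*

*Proof.* Each attention weight changes by a factor in $[e^{-2\varepsilon},e^{2\varepsilon}]$. The difference is therefore dominated entrywise, in absolute value, by $e^{2\varepsilon}-1$ times the attention matrix of $T$. That matrix is nonnegative and has operator norm at most $3$, by (1) or (3). ∎

**Lemma 4 (Averaging a spectrum).** *Let $\Lambda$ be a real diagonal $n\times n$ matrix with mean diagonal entry $\bar\lambda$, and let $O\in\mathrm O(n)$. Some $U\in\mathrm O(n)$ satisfies*
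$$
\|OU\Lambda U^\top-\bar\lambda O\|_{\max}\le\frac{4\|\Lambda\|_{\rm F}\log(5n^2)}n.
$$

*Proof.* Put $\Delta=\Lambda-\bar\lambda I$, which we may assume is nonzero. Then $\operatorname{tr}\Delta=0$ and $\|\Delta\|_{\rm F}\le\|\Lambda\|_{\rm F}$.

Let $\gamma$ be a standard Gaussian vector and let $v=\gamma/\|\gamma\|_2$. Then $n\,v^\top\Delta v=\mathbb E[\sum_i\Delta_{ii}(\gamma_i^2-1)\mid v]$. We have $\mathbb Ee^{x(\gamma_i^2-1)}\le e^{2x^2}$ for $|x|\le\frac14$, so Jensen's inequality gives
$$
\mathbb E\exp\Bigl(\pm\frac{n\,v^\top\Delta v}{4\|\Delta\|_{\rm F}}\Bigr)\le e^{1/8}.
$$
By Markov's inequality, $|v^\top\Delta v|$ exceeds the stated bound with probability at most $2e^{1/8}/(5n^2)$.

Take $U$ Haar distributed. The $(i,j)$ entry of $OU\Delta U^\top$ is $x^\top U\Delta U^\top y$, with unit vectors $x=O^\top e_i$ and $y=e_j$. We use polarization and the identity $\|x+y\|_2^2+\|x-y\|_2^2=4$. It then suffices to bound $|v^\top\Delta v|$ for the normalizations $v$ of the nonzero vectors $U^\top(x\pm y)$. There are at most $2n^2$ of these, each uniform on the sphere. The total failure probability is at most $4e^{1/8}/5<1$. ∎

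**Lemma 5 (Realizing diagonal scores).** *Let $\|\Sigma\|_{\rm F}=o(\ell/\log\ell)$. Fix $a\in(0,1)$ and an integer $R\ge1$, and put $n=2\lfloor a\ell/(2R)\rfloor$. Let*
$$
T=t_1I_n\oplus\dots\oplus t_RI_n\oplus0_{\ell-Rn},\qquad 0\le t_r\le\bar s_{\lceil a\ell\rceil}.
$$
*Then there are $S\in\mathcal O(\Sigma)$ with $\|S-T\|_{\max}\to0$.*

*Proof.* We may assume $\Sigma\ne0$. Let $\mathsf F_p$ be the orthogonal Hartley matrix, with entries $p^{-1/2}\bigl(\cos\frac{2\pi jk}p+\sin\frac{2\pi jk}p\bigr)$. It satisfies $\|\mathsf F_p\|_{\max}\le\sqrt{2/p}$.

Put $m=Rn\le a\ell$ and $\tau_r=t_r/\bar s_m\in[0,1]$. The matrices
$$
O_r=\tau_rI_n+\sqrt{1-\tau_r^2}\begin{pmatrix}0&\mathsf F_{n/2}\\-\mathsf F_{n/2}^\top&0\end{pmatrix}
$$
are orthogonal, because the block matrix is both orthogonal and skew-symmetric.

Apply Lemma 4 to $\operatorname{diag}(s_1,\dots,s_m)$ with $O=\bigoplus_rO_r$, and to $\operatorname{diag}(s_{m+1},\dots,s_\ell)$ with $O=\mathsf F_{\ell-m}$. Let $S\in\mathcal O(\Sigma)$ be the direct sum of the two resulting matrices $OU\Lambda U^\top$.

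Both blocks have size of order $\ell$, so the errors in Lemma 4 tend to zero. Both means $\bar\lambda$ are $O(\|\Sigma\|_{\rm F}/\sqrt\ell)$, so the Hartley entries contribute $O(\|\Sigma\|_{\rm F}/\ell)=o(1)$. The remaining terms are the diagonal entries $\bar s_m\tau_r=t_r$, which form $T$. ∎
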